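# Tiny Unbiased Critic Errors Can Undo Heterogeneous-Agent Soft Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

*Heterogeneous-agent soft policy iteration* (HASPI), the procedure behind the HASAC algorithm of Liu et al., never decreases the maximum entropy (MaxEnt) objective when its critic is exact. We ask what remains of this guarantee when each critic value may be wrong by $\delta$. For every small $\delta$ we construct a two-agent matrix game with rewards in $[0,1]$, $\mathrm{polylog}(1/\delta)$ actions and temperature $1/\mathrm{polylog}(1/\delta)$, together with an initial policy of reward $1-o(1)$. If the critic errors are independent random signs $\pm\delta$, then with probability $1-o(1)$ HASPI reaches a policy of reward $o(1)$ within $\mathrm{poly}(1/\delta)$ iterations. We also prove an upper bound. For two-agent matrix games with $m$ actions per agent and temperature in $[1/m,1]$, the critic precision needed to prevent a loss above $1/2$ lies between $\Omega(m^{1/17})$ and $O(m^2\log m)$ bits. For greedy updates without entropy, $O(\log m)$ bits suffice. The construction further shows that the $O(1/\varepsilon)$ iteration bound for exact HASPI is tight up to logarithmic factors, in games of polylogarithmic size and inverse temperature.

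## 1 Introduction

Updating agents one at a time gives cooperative multi-agent reinforcement learning a monotonic improvement guarantee [12]. Liu et al. [14] carry this scheme over to the MaxEnt objective. Their procedure, HASPI, comes with guarantees of monotonic improvement and convergence to a *quantal response equilibrium* (QRE). Among their reasons for learning stochastic policies is robustness to prediction errors.

These guarantees leave two questions open. First, they assume an exact critic, while the practical algorithm learns one. Second, they give no rate. Telescoping the objective answers both questions crudely in two-agent matrix games. Errors of size $\delta$ cost at most $\delta^2/\alpha$ *per iteration* at temperature $\alpha$, and exact HASPI finds an $\varepsilon$-QRE in $O(1/\varepsilon)$ iterations.

One would hope for much more. For a single agent, the long-run loss is bounded independently of the number of iterations, with or without entropy [3, 9]. For two greedy agents with $m$ actions each, the total loss never exceeds $2m^2\delta$. This suggests a bound of $\mathrm{poly}(m,1/\alpha)\,\delta^{c}$ for HASPI, at least when the errors are independent and unbiased.

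We show that no such bound holds for any $c>0$. Our example is a matrix game whose stochastic policies behave like a train of $N$ gears. The reward depends on a wheel at the end of the train, and a force exponentially small in $N$ on the first gear is enough to turn it. Unbiased noise supplies that force through a ratchet effect, and takes the reward from $1-o(1)$ to $o(1)$ (Theorem 1). The same family shows that both telescoping bounds are nearly tight (Theorems 2 and 3). Conversely, errors below $\exp(-\mathrm{poly}(m))$ are harmless in every two-agent matrix game with $\alpha\in[1/m,1]$ (Theorem 4). The lower bounds are asymptotic worst-case statements about tabular HASPI. The game, temperature and initial policy depend on $\delta$ or $\varepsilon$.

## 2 Related Work

The closest work is that of Candogan, Ozdaglar and Parrilo [5] on games within $\delta$ of a potential game. For dynamics on *pure* profiles, including the logit Markov chain, their bounds scale with $\delta$ times the number of profiles. For fictitious play on mixed profiles, they obtain convergence to a neighborhood of equilibria when $\delta$ is below a game-dependent threshold. Balcan, Blum and Mansour [1] study how small perturbations of best responses accumulate in games with many players. Tadić and Doucet [15] bound the oscillation of biased stochastic gradient methods using Yomdin's quantitative Sard theorem [18], with constants that depend on the objective. Cen, Chen and Chi [6] prove an $O(\varepsilon^{-2})$ bound for reaching an $\varepsilon$-QRE by independent natural policy gradient. We know of no earlier two-agent example in which payoff errors are amplified superpolynomially in the size of the reward table.

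Several of our ideas have precedents. Whitney [17] constructed a function that varies along an arc of critical points. Exponentially long valleys built from chained frequency multiplication appear in Nesterov's Chebyshev–Rosenbrock function [11]. Directed motion from position-dependent noise is the ratchet of Büttiker [4] and Landauer [13]. We control fluctuations by drift analysis in the style of Hajek [10]. Theorem 4 follows the approach of [15, 18], using a curve argument in the spirit of [7] to make the constant explicit. Our contribution is to realize the valley and the ratchet in one small reward table, with entropy as the only nonlinearity and identically distributed noise on every entry.

## 3 Preliminaries

### 3.1 Cooperative Matrix Games with an Inexact Critic

Two agents have $m\ge2$ actions each and share a reward $r\in[0,1]^{m\times m}$. A joint policy $\pi=(x,y)$ has *reward* $x^\top ry$ and MaxEnt objective
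$$J(x,y)=x^\top ry+\alpha\mathcal H(x)+\alpha\mathcal H(y).$$
This is the single-state case of [14]. The soft Q-function equals $r$ up to an additive constant, and discounting only rescales $J$. Let $\mathrm{gap}(\pi)$ be the largest increase of $J$ available to one agent. An $\varepsilon$-QRE is a policy with gap at most $\varepsilon$.

In iteration $k$ the critic is $Q_k=r+E_k$, where all entries of $E_k$ lie in $[-\delta,\delta]$. HASPI obtains $\pi_{k+1}$ from $\pi_k$ by applying
$$x\leftarrow\mathrm{softmax}(Q_ky/\alpha),\qquad y\leftarrow\mathrm{softmax}(Q_k^\top x/\alpha)$$
one after the other. The order is random in [14]. Our results hold for every fixed sequence of orders, and hence for random orders independent of the errors. The *drawdown* of a run is $\sup_{k\le k'}\,[J(\pi_k)-J(\pi_{k'})]$.

### 3.2 Limitations of Existing Arguments

Standard arguments give the following bounds. Part (iii) is a counting argument of the kind used in [5].

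**Proposition 1 (Elementary Guarantees).** *In every such game:*

- *(i) If $\alpha>0$, then $J(\pi_{k+1})\ge J(\pi_k)-\delta^2/\alpha$.*
- *(ii) If $\alpha>0$ and $\delta=0$, then $\min_{1\le k\le T}\mathrm{gap}(\pi_k)\le2/T$.*
- *(iii) If $\alpha=0$ and each update picks a pure best response under $Q_k$, then the drawdown is at most $2m^2\delta$.*

Appendix A gives the proof. Part (iii) uses the fact that there are only $m^2$ deterministic joint policies. Stochastic policies leave room for far longer paths.

## 4 Method

We define the game in Section 4.1, state the lower bounds in Section 4.2, and give the upper bound in Section 4.3.

### 4.1 The Gear-Train Game

Fix an integer $R\ge20$ and let $N\to\infty$. Asymptotic notation may depend on $R$. Put
$$\mu=N^{-5},\quad W=N^6,\quad L=4N^{12},\quad B=N^{28},\quad\omega=N^{-13},\quad\Theta=LR^{N-1}.$$
With $I_n$ the modified Bessel functions, let
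$$f(a)=\frac{e^{2\cos a}}{I_0(2)},\qquad g=\frac{I_1(2)}{I_0(2)}\in(0.697,0.698),\qquad g_R=\frac{I_R(2)}{I_0(2)},\qquad\beta=\frac2g .$$
Under the density $f/2\pi$, the means of $e^{ia}$, $e^{iRa}$ and $\sin^2a$ are $g$, $g_R$ and $g/2$. The game has parameters $U,\kappa_1,\dots,\kappa_N$ satisfying
$$0\le U\le1/N,\qquad0<\kappa_j\le\kappa_{j+1}\le R\kappa_j/4\ \ (1\le j<N),\qquad\kappa_N=1/N.\tag1$$
All estimates are uniform in these parameters. We also write $\kappa_0=U+\kappa_1$.

**Actions.** Let $\mathbb T_n$ be the $n$ multiples of $2\pi/n$ on the circle. An action is a pair $u=(c,t)$. The *wheel* angle $t$ lies in $\mathbb T_{N^{15}}$. The label $c$ is either an idle symbol $\varnothing$ or a copy of a pair $(j,a)$, where $0\le j<N$ names a *gear* and $a\in\mathbb T_N$. The number of copies of $(j,a)$ is
$$n_j(a)=1\ \text{ if }j=0\text{ and }a\in(0,\pi),\qquad n_j(a)=R^2\ \text{ otherwise.}$$
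Thus $m$ is of order $N^{17}$. Give $\varnothing$ weight $\nu=1$, and give each copy of $(j,a)$ weight $\nu=\mu e^{\beta-1}/(I_0(2)Nn_j(a))$.

**Rewards.** Define the symmetric matrix
$$A(u,u')=\log\nu(c)+\log\nu(c')+A_{\rm w}(t,t')+G(u,u')+G(u',u),$$
where
$$A_{\rm w}(t,t')=\max\{B(\cos(t-t')-1)+W(2+\cos t+\cos t'),\,-8N^2\},$$
$$\begin{aligned}G(u,u')={}&\mathbf 1_{j'=j}\frac{\beta\cos(a-a')-\beta+1}{2\mu}+\mathbf 1_{j'=j+1}\frac{2\kappa_{j+1}}{\mu g_R}\cos(a-Ra')\\&+\mathbf 1_{j=N-1}\,2\kappa_N\cos(a-Lt')+\mathbf 1_{j=0}\,2U\cos a .\end{aligned}$$
An indicator that refers to the gear of an idle label is zero. The entries of $A$ lie in $[-O(N^5),\,4W+O(N^5)]$. We set
$$\alpha=(4W+2N^{11/2})^{-1},\qquad r=\alpha(A+N^{11/2}),$$
so that $r\in[0,1]^{m\times m}$ for large $N$. The exact response to a policy $p$ is $S(p)=\mathrm{softmax}(Ap)$.

In the policies of interest, each gear carries a bump of mass about $\mu$ that can rotate almost freely. The second term of $G$ makes gear $j$ turn $R$ times per turn of gear $j+1$. The third term attaches the wheel. The copies leave the exact dynamics unchanged, but they average out critic noise. Gear $0$ is therefore noisier on one half of its circle.

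**Phases.** For a single agent's policy $p$ and $j<N$, define
$$P_j=\mu^{-1}p(\text{gear }j),\qquad w_j=\mu^{-1}\mathbb E_p[\mathbf 1_{\text{gear }j}\,e^{ia}],\qquad w_N=\mathbb E_p\,e^{it}.$$
The *phases* of $p$ are $\theta_j=\arg w_j$ for $0\le j\le N$. Along a run we lift them to $\mathbb R$ by taking increments in $(-\pi,\pi]$.

For a vector $\theta$, let $p_\theta$ be the following product policy. Its label marginal is proportional to $1$ on $\varnothing$ and to $\mu f(a-\theta_j)/(Nn_j(a))$ on each copy of $(j,a)$. Its wheel marginal is proportional to $e^{B\cos(t-\theta_N)}$.

**Definition 1.** A policy $p$ with phases $\theta$ is *regular* if:

- (R1) $\|(P_j-1,\ |w_j|-g)\|_*\le N^{-1/2}$ for all $j<N$, where $\|\cdot\|_*$ is a fixed norm specified in Appendix B.1;
- (R2) $p(|t-\theta_N|>\omega)\le e^{-N^2/10}$;
- (R3) $|p(u)/p_\theta(u)-1|\le N^{-1/4}$ whenever $|t-\theta_N|\le\omega$.

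Put $R_j=R$ for $j<N$ and $R_N=L$. With $\varphi_j=\theta_{j-1}-R_j\theta_j$, define
$$\begin{aligned}b_0&=-U\sin\theta_0-\kappa_1\sin\varphi_1,\\ b_j&=R\kappa_j\sin\varphi_j-\kappa_{j+1}\sin\varphi_{j+1}\qquad(0<j<N),\\ b_N&=(W/B)(8g\sin\varphi_N-\sin\theta_N).\end{aligned}$$

**Lemma 1 (Transmission).** *For large $N$, every $p_\theta$ is regular, with phases within $o(1/\Theta)$ of $\theta$. For every regular $p$:*

- *(a) If $\|d\|_\infty\le N^{-30}$, then $\mathrm{softmax}(Ap+d)$ is regular, and its phases are within $O(\|d\|_\infty)$ of those of $S(p)$.*
- *(b) $\theta_j(S(p))-\theta_j(p)$ equals $b_j+o(\kappa_j)$ for $j<N$, and $b_N+o(W/B)$ for $j=N$.*
- *(c) If $p'$ is regular and $\theta_N(p')=\theta_N(p)+O(\omega)$, then the reward and the objective of $(p,p')$ both equal $\frac12(1+\cos\theta_N)+o(1)$.*

The error for gear $j$ in (b) is small relative to its own coupling $\kappa_j$, which may be exponentially small.

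Define the *lags* $\psi_j=R^{1-j}\theta_0-R_j\theta_j$ for $1\le j\le N$. We call the train *engaged* if every $|\psi_j|\le2$.

**Lemma 2 (Engagement).** *If the train is engaged, then $\theta_N=\theta_0/\Theta+O(1/L)$. If also $\pm\psi_j\ge1$, then $\pm b_j\ge R\kappa_j/2$ when $j<N$, and $\pm b_N\ge W/B$ when $j=N$.*

Both lemmas are proved in Appendix B.

### 4.2 Lower Bounds for Heterogeneous-Agent Soft Policy Iteration

**Theorem 1 (Collapse under Unbiased Errors).** *Fix $\eta\in(0,1]$ and a random variable $Z\in[-1,1]$ with mean zero and positive variance. For every sufficiently small $\delta$ there are a two-agent matrix game with $m=O(\log^{17}(1/\delta))$, a temperature $\alpha\asymp\log^{-6}(1/\delta)$, and an initial policy of reward $1-o(1)$ with the following property. If all entries of all $E_k$ are independent copies of $\delta Z$, then with probability $1-o(1)$ some $\pi_k$ with $k\le\delta^{-4-\eta}$ has reward $o(1)$ and objective $o(1)$.*

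From the same start, exact HASPI keeps reward $1-o(1)$ forever. So do greedy updates with the same errors, by Proposition 1(iii). The theorem does not say that the reward stays low after the collapse.

*Proof sketch.* *Step 1* chooses the parameters, making $U$ a logarithmic factor larger than the noise variance of $\theta_0$. The potential $U\cos\theta_0$ opposes forward motion where gear $0$ is noisy, and opposes backward motion where it is quiet. *Step 2* shows that $\theta_0$ therefore drifts forward. *Step 3* shows that the train stays engaged. *Step 4* concludes when $\theta_0$ reaches $\pi\Theta$. Appendix C gives the full proof.

Adversarial errors produce the collapse faster.

**Theorem 2 (Collapse at a Nearly Optimal Rate).** *Fix $\eta\in(0,1]$. For every sufficiently small $\delta$ there are a game with $m=O(\log^{17}(1/\delta))$, a temperature $\alpha\asymp\log^{-6}(1/\delta)$, an initial policy of reward $1-o(1)$, and policy-dependent errors bounded by $\delta$, such that the reward and objective reach $o(1)$ within $\delta^{-2-\eta}$ iterations. They then oscillate forever between $o(1)$ and $1-o(1)$.*

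*The same holds if the two agents instead use fixed private critics $r+M$ and $r-M$, for a matrix $M$ with entries in $[-\delta,\delta]$.*

With a common critic, Proposition 1(i) shows that such a fall takes at least $\delta^{-2+o(1)}$ iterations at this temperature. So the exponent $2$ is optimal. The last sentence of the theorem gives a fixed near-potential game. It shows that the polynomial robustness found in [5] for pure profiles fails for alternating logit responses on mixed profiles.

Without errors, the wheel drives the gears and climbs very slowly.

**Theorem 3 (Slow Convergence with an Exact Critic).** *For every sufficiently small $\varepsilon$ there are a game with $m=O(\log^{17}(1/\varepsilon))$, a temperature $\alpha\asymp\log^{-6}(1/\varepsilon)$, and an initial policy from which exact HASPI needs $\Omega\big(1/(\varepsilon\log^{20}(1/\varepsilon))\big)$ iterations to reach an $\varepsilon$-QRE.*

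Hence Proposition 1(ii) cannot be improved to $\mathrm{poly}(m,1/\alpha)\,\varepsilon^{-1+c}$ iterations for any $c>0$. Theorems 2 and 3 are proved in Appendix D.

### 4.3 Sufficient Critic Precision

**Theorem 4 (Bounded Drawdown).** *There is an absolute constant $C$ such that, in every two-agent matrix game with $\alpha\in(0,1]$ and errors bounded by $\delta\in(0,1/4]$, every run of HASPI has drawdown at most*
$$\delta\,\big(m\log(1/\delta)/\alpha\big)^{Cm^2}.$$

Appendix E gives the proof. Combining Theorems 2 and 4 yields the following.

**Corollary 1.** *Let $\delta^*(m)$ be the supremum of the error levels that guarantee drawdown at most $1/2$ in all two-agent matrix games with at most $m$ actions per agent and $\alpha\in[1/m,1]$. Then, for large $m$,*
$$\exp(-O(m^2\log m))\le\delta^*(m)\le\exp(-\Omega(m^{1/17})).$$

For greedy updates without entropy, $\delta=1/(4m^2)$ suffices.

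## 5 Conclusion

In two-agent matrix games, entropy regularization raises the worst-case critic precision needed for approximate monotonic improvement from $O(\log m)$ to $m^{\Theta(1)}$ bits. Independence and unbiasedness of the errors do not remove this cost. Our constants are far too large for experiments, and we make no claim about HASAC on standard benchmarks. It remains open to find the exact exponent in Corollary 1, the fastest collapse under independent errors, and the behavior at a fixed temperature.

## References

[1] M.-F. Balcan, A. Blum, Y. Mansour. The price of uncertainty. *ACM EC*, 2009.

[2] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[3] D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[4] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68, 1987.

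[5] O. Candogan, A. Ozdaglar, P. Parrilo. Dynamics in near-potential games. *Games Econ. Behav.* 82, 2013.

[6] S. Cen, F. Chen, Y. Chi. Independent natural policy gradient methods for potential games: finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.

[7] D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.* 38, 2006.

[8] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

[9] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

[10] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

[11] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.* 28, 2013.

[12] J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.

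[13] R. Landauer. Motion out of noisy states. *J. Stat. Phys.* 53, 1988.

[14] J. Liu, Y. Zhong, S. Hu, H. Fu, Q. Fu, X. Chang, Y. Yang. Maximum entropy heterogeneous-agent reinforcement learning. *ICLR*, 2024. arXiv:2306.10715.

[15] V. Tadić, A. Doucet. Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27, 2017.

[16] L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review* 56, 2014.

[17] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[18] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

# Appendix

## A Proof of Elementary Guarantees

(i) Let an iteration map $(x,y)$ to $(x',y')$, and put $\Delta=\|x-x'\|_1+\|y-y'\|_1$. The objective computed with $Q_k$ in place of $r$ increases by $\alpha\mathrm{KL}(x\|x')+\alpha\mathrm{KL}(y\|y')$. By Pinsker's inequality this is at least $\alpha\Delta^2/4$. The term $x^\top E_ky$ changes by at most $\delta\Delta$. Hence
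$$J(x',y')-J(x,y)\ge\alpha\Delta^2/4-\delta\Delta\ge-\delta^2/\alpha.\tag2$$

(ii) For $k\ge1$, one agent in $\pi_k$ already plays its soft best response. In either order, the next iteration therefore gains at least $\mathrm{gap}(\pi_k)$. Comparing each of the first two responses with the uniform policy gives $J(\pi_1)\ge2\alpha\log m-1\ge\max J-2$. So the gaps sum to at most $2$.

(iii) An iteration does not decrease the expected $Q_k$-value, so it loses at most $2\delta$ of reward. It ends at an entry of $r$. Every level crossed downward thus lies at most $2\delta$ above one of $m^2$ numbers. ∎

## B Proofs for the Gear-Train Game

Call a quantity *negligible* if it is $O(e^{-cN\log N})$ for some $c>0$. It remains negligible after multiplication by $e^{O(N)}$. By (1), $\kappa_1\ge R^{-N}/N$, so negligible quantities are $o(\kappa_j)$ for every $j$.

We use the trapezoidal rule [16, Theorem 3.2]. If a $2\pi$-periodic function is analytic and bounded by $K$ on $|\mathrm{Im}\,a|<y$, then its averages over $\mathbb T_n$ and over the circle differ by at most $2K/(e^{ny}-1)$.

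### B.1 Proof of Transmission

Let $p$ be regular and $q=S(p)$. The *$\rho$-arc* is the set $|t-\theta_N|\le\rho$, with distance measured on the circle. Note that $B\omega^2=N^2$, $L\omega=4/N$ and $W\omega=N^{-7}$.

**Step 1: the form of the response.** The vector $Ap$ is a function of $c$ plus a function of $t$, so $q$ is a product. Summing over copies,
$$q(j,a)=q(\varnothing)\,\frac{\mu\,e^{(1-\beta)(P_j-1)}}{NI_0(2)}\,e^{F_j(a)},\qquad F_j(a)=\beta|w_j|\cos(a-\theta_j)+h_j(a),\tag3$$
where
$$h_j(a)=\mathbf 1_{j\ge1}\frac{2\kappa_j|w_{j-1}|}{g_R}\cos(\theta_{j-1}-Ra)+2\kappa_{j+1}\mathrm{Re}(e^{ia}\bar v_{j+1})+\mathbf 1_{j=0}\,2U\cos a.$$
Here $v_j=\mathbb E_p[\mathbf 1_{\text{gear }j}e^{iRa}]/(\mu g_R)$ for $j<N$, and $v_N=\mathbb E_pe^{iLt}$. Regularity gives $v_j=e^{iR_j\theta_j}+o(1)$. Hence $h_j=O(1/N)$ and $q(\varnothing)=1-O(N\mu)$.

Write the wheel marginal of $q$ as proportional to $e^{F(t)}$. Without the truncation at $-8N^2$ in $A_{\rm w}$, the function $F$ would be
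$$F_N(t)=B|w_N|\cos(t-\theta_N)+h_N(t)+\text{const},$$
$$h_N(t)=W\cos t+2\mu\kappa_N|w_{N-1}|\cos(\theta_{N-1}-Lt).$$
We have $|w_N|\ge1-\omega^2$. Since $\mu\kappa_NL=4W$, we also have $h_N'=O(W)$.

**Step 2: the truncation is harmless.** Put $W_*=W(2+2\cos\theta_N)\ge0$, and let $t'$ lie in the $\omega$-arc.

If $t$ lies in the $3\omega$-arc, then $B(1-\cos(t-t'))\le8N^2$, so no truncation occurs. By (R2), $F-F_N$ is negligible on this arc.

If $t$ lies outside it, then $\xi=|t-t'|\ge2\omega$. Using $1-\cos\xi\ge\xi^2/5$,
$$A_{\rm w}(t,t')\le\max\{W_*-B\xi^2/5+2W\xi,\,-8N^2\}\le W_*-\tfrac34N^2.$$
At the grid point $t_0$ nearest to $\theta_N$, we have $A_{\rm w}(t_0,t')\ge W_*-(\frac12+o(1))N^2$.

So the distributions proportional to $e^F$ and $e^{F_N}$ both put mass at most $N^{15}e^{-N^2/5}$ outside the $3\omega$-arc, and their $\ell_1$ distance is negligible. On that arc,
$$F(t)=\text{const}-B(t-\theta_N)^2/2+O(N^{-7}).\tag4$$

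**Step 3: the phase increments.** The function $(e^{F_j})'$ has average zero over the circle. We apply the trapezoidal rule to it.

For $j<N$, take $y=(\log N)/(2R)$. Since $F_j$ is a trigonometric polynomial of degree at most $R$ with bounded coefficients, we may take $K=e^{O(\sqrt N)}$. The grid average of $e^{F_j}$ is bounded below.

For $j=N$, take $y=\omega$, so that $ny=N^2$. On this strip $\mathrm{Re}\,F_N\le\max_{\mathbb R}F_N+N^2/2+1$, and $F_N'$ is polynomially bounded. Since $|F_N''|\le2B$ on $\mathbb R$, the grid average of $e^{F_N}$ is at least $N^{-15}e^{\max F_N-1}$.

Together with Step 2, this shows that
$$\mathbb E_q[F_j'(a)\mid\text{gear }j]\quad(j<N)\qquad\text{and}\qquad\mathbb E_q[F_N'(t)]\qquad\text{are negligible.}\tag5$$

Let $\Delta_j=\theta_j(q)-\theta_j(p)$. By (3) and (R1), the law of $a$ in gear $j$ is $(1+O(N^{-1/2}))f(a-\theta_j)/N$. Thus $\Delta_j=O(N^{-1/2})$ for $j<N$, and
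$$\beta|w_j|\,\mathbb E_q[\sin(a-\theta_j)\mid\text{gear }j]=(2g+o(1))\Delta_j,\qquad\mathbb E_q[h_j'\mid\text{gear }j]=2g\,b_j+o(\kappa_j).$$
For the wheel, $q$ is concentrated on the $3\omega$-arc and $L\omega=o(1)$. Hence
$$B|w_N|\,\mathbb E_q\sin(t-\theta_N)=(1+o(1))B\Delta_N,\qquad\mathbb E_qh_N'=Bb_N+o(W).$$
By (5), the two quantities in each display differ negligibly. This proves (b).

**Step 4: regularity.** By (3) and the trapezoidal rule,
$$(P_j(q),|w_j(q)|)=\Gamma(P_j,|w_j|)+O(1/N),\qquad\Gamma(P,w)=\frac{e^{(1-\beta)(P-1)}}{I_0(2)}\big(I_0(\beta w),I_1(\beta w)\big).$$
The map $\Gamma$ fixes $(1,g)$. Using $I_0'=I_1$ and $I_1'(z)=I_0(z)-I_1(z)/z$, its Jacobian there is
$$\Gamma'=\begin{pmatrix}1-\beta&2\\(1-\beta)g&\beta-1\end{pmatrix},\qquad(\Gamma')^2=\rho_0^2\,\mathrm{Id},\qquad\rho_0^2=(\beta-1)(\beta-1-2g)\in(0,0.9).$$
Define $\|h\|_*=\|h\|_2+\|\Gamma'h\|_2/\rho_0$. Then $\|\Gamma'h\|_*=\rho_0\|h\|_*$. The deviation in (R1) for $q$ is therefore at most $\rho_0N^{-1/2}+O(1/N)$.

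By Step 2 and (4), $q$ has mass $O(N^{15}e^{-N^2/5})$ outside the $0.9\omega$-arc. Since $\Delta_N=O(W/B)=o(\omega)$, this gives (R2).

By (3) and (4), $q/p_\theta=1+O(N^{-1/2})$ on the $3\omega$-arc. Replacing $\theta$ by $\theta(q)$ changes $p_\theta$ there by a factor $1+O(N^{-1/2}+B\omega|\Delta_N|)=1+O(N^{-1/2})$. This gives (R3).

Adding $d$ multiplies each probability by $1+O(\|d\|_\infty)$ and moves each phase by $O(\|d\|_\infty)$. All three estimates have room for this change, which proves (a). The estimates above, with all $h_j=0$ and the nominal amplitudes, prove the claim about $p_\theta$.

Finally, in (c), condition (R2) gives $p^\top Ap'=W_*+O(N^5)$. The entropy terms contribute at most $2\alpha\log m=o(1)$ to $J$. ∎

### B.2 Proof of Engagement

The first claim restates $|\psi_N|\le2$. For the second, $\varphi_1=\psi_1$ and $\varphi_j=\psi_j-\psi_{j-1}/R$ for $j\ge2$. If $\psi_j\in[1,2]$, then $\varphi_j\in[0.9,2.1]$, so $\sin\varphi_j\ge3/4$. The bounds follow from $\kappa_{j+1}\le R\kappa_j/4$ and $6g-1>1$. The negative case is symmetric. ∎

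### B.3 Reduction to a Single Chain

Fix the sequence of orders. Let $p_k$ be the policy held at the start of iteration $k$ by the agent that updates second. The other agent's policy is overwritten before it is used. Since $A$ is symmetric, the iteration computes
$$p'=\mathrm{softmax}(Ap_k+\Xi p_k),\qquad p''=\mathrm{softmax}(Ap'+\Xi^\top p'),$$
where $\Xi$ is $E_k/\alpha$ or its transpose. The joint policy $\pi_{k+1}$ consists of $p'$ and $p''$. We have $p_{k+1}=p''$ if the next order is the same, and $p_{k+1}=p'$ otherwise. So $p_{k+1}$ arises from $p_k$ by $\ell\in\{1,2\}$ responses, where $\ell$ is determined by the orders.

Suppose $\pi_0=(p_\theta,p_\theta)$ and all entries of $\Xi$ have size at most $N^{-30}$. By Lemma 1, all policies in the run are regular, and each response changes every $\theta_j$, $\varphi_j$ and $\psi_j$ by $o(1)$. The reward and objective of $\pi_k$ are $\frac12(1+\cos\theta_N(p_k))+o(1)$.

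We also need the effect of an error on a gear phase. For regular $q$ and $j<N$, put $z(u)=q(u)e^{ia}/(\mu w_j(q))$ on the actions of gear $j$. Then $\sum_uz(u)=1$ and $\|z\|_1=O(1)$. Reweighting $q$ by $e^{d}$, for small $d$, changes $\theta_j$ by
$$X(q,d)=\mathrm{Im}\log(z\cdot e^d)=\mathrm{Im}\big[z\cdot d+\tfrac12z\cdot d^2-\tfrac12(z\cdot d)^2\big]+O(\|d\|_\infty^3).\tag6$$
Here the dot product is bilinear, and functions of $d$ act entrywise.

## C Proof of Collapse under Unbiased Errors

Let $s^2=\delta^2\,\mathrm{Var}(Z)/\alpha^2$ be the variance of an entry of $\Xi$, and put $\sigma^2=s^2/N^3$. The entries of $\Xi$ are $O(s)$, where constants may now depend on $Z$ and $\eta$. Define
$$D_j(\theta)=\frac1{2g^2}\int_0^{2\pi}\frac{\varrho(a-\theta)}{n_j(a)}\,da,\qquad\varrho(a)=f(a)^2\sin^2a.$$
These functions are smooth. There are *absolute* constants $c_0,C_0>0$ with $c_0\le D_0\le C_0$, and $D_j\le C_0/R^2$ for $j\ge1$.

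### C.1 The Noise in One Iteration

**Lemma 3 (Phase Noise).** *Suppose $\log(1/s)\asymp N$ and $\sigma^2=o(\kappa_1)$. Then, for $j<N$,*
$$\theta_j(p_{k+1})-\theta_j(p_k)=\ell\,b_j(p_k)+\xi_j+o(\kappa_j),$$
*where the last term is bounded uniformly over outcomes and $|\xi_j|=O(s)$. Conditionally on the past,*
$$\mathbb E\xi_j=O(\sigma^2),\qquad\mathbb E\xi_j^2=\ell\sigma^2\big(D_j(\theta_j)+o(1)\big).$$

*Proof.* The wheel marginal of $p_\theta$ is asymptotically Gaussian, with standard deviation $N^{-14}$, on a grid of spacing $2\pi N^{-15}$. Its squared $\ell_2$ norm is therefore $(1+o(1))\sqrt\pi/N$. By (R2) and (R3), for regular $p$ and $q$,
$$\|p\|_2^2=(1+o(1))\frac{\sqrt\pi}N,\qquad\|z\|_2^2=O(N^{-2}),\qquad\|p\|_2^2\,\|\mathrm{Im}\,z\|_2^2=\frac{D_j(\theta_j(q))+o(1)}{N^3}.$$

Suppose the entries of $d$ on gear $j$ are independent, centered and $O(s)$, with common variance $s^2\|p\|_2^2$. The first term of (6) has mean zero. So does the second, because $\mathrm{Im}\sum z=0$. The third has mean $O(s^2\|p\|_2^2\|z\|_2^2)$. Since $s^3=o(\sigma^2)$,
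$$\mathbb EX(q,d)=O(\sigma^2),\qquad\mathbb EX(q,d)^2=\sigma^2\big(D_j(\theta_j(q))+o(1)\big).\tag7$$

Write $p=p_k$. The first response changes $\theta_j$ by $b_j(p)+o(\kappa_j)+X_1$, where $X_1=X(S(p),\Xi p)$. Equation (7) applies to $X_1$, which settles the case $\ell=1$.

The second response adds $b_j(p')+o(\kappa_j)+X_2$, where $X_2=X(S(p'),\Xi^\top p')$. We have $b_j(p')=b_j(p)+o(\kappa_j)$. However, $p'$ depends on $\Xi$, so (7) does not apply directly.

Let $\Xi^\circ$ be $\Xi$ with the columns of gear $j$ set to zero, and let $p^\circ=\mathrm{softmax}(Ap+\Xi^\circ p)$. Gear $j$ has $p$-mass $O(\mu)$, so $p'/p^\circ=1+O(s\mu)$ entrywise. Put $X_2^\circ=X(S(p^\circ),\Xi^\top p^\circ)$. The entries of $\Xi^\top p^\circ$ on gear $j$ are formed from the deleted columns. So (7) applies to $X_2^\circ$ conditionally on $\Xi^\circ$.

We next compare $X_2$ with $X_2^\circ$. By (3), the label marginals of $S(p')$ and $S(p^\circ)$ agree up to a factor $1+O(s\mu)$. Their wheel exponents differ by
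$$\sum_{t'}(p'-p^\circ)(t')\,\big(A_{\rm w}(t,t')-W_*\big)+O(s\mu),$$
where $W_*$ and the arcs refer to $p^\circ$. For $t$ in the $3\omega$-arc and $t'$ in the $\omega$-arc, $A_{\rm w}-W_*=O(N^2)$. The mass outside these arcs is negligible. Hence the wheel marginals differ by $O(s\mu N^2)$ in $\ell_1$, and so do the two vectors $z$. Also $\|\Xi^\top(p'-p^\circ)\|_\infty=O(s^2\mu)$. By (6),
$$X_2-X_2^\circ=O(s^2\mu N^2)=O(\sigma^2)=o(\kappa_j).$$

Take $\xi_j=X_1+X_2^\circ$. Only the cross moment remains. We have $X_1=X(S(p),\Xi^\circ p)+O(s\mu)$, and the first term is an $O(s)$ function of $\Xi^\circ$. Conditioning on $\Xi^\circ$ and using Cauchy–Schwarz on the remainder gives
$$\mathbb E[X_1X_2^\circ]=O(s\sigma^2+s\mu\sigma)=o(\sigma^2).\qquad∎$$

### C.2 Proof of Theorem 1

**Step 1: parameters.** Let $R$ be a large constant depending only on $\eta$. Put
$$N=\Big\lceil\frac{(2+\eta/4)\log(1/\delta)}{\log(R/4)}\Big\rceil,\quad\Lambda=\frac{\log(1/\delta)}{\sqrt R},\quad U=\Lambda\sigma^2,\quad\kappa_j=\min\Big\{\frac1N,\ \frac UR\Big(\frac R4\Big)^{j-1}\Big\}.$$
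For small $\delta$ we have $\delta^2\le U\le1/N$. Condition (1) and the hypotheses of Lemma 3 hold. For large $R$, also $\Theta\le\delta^{-2-\eta/2}$.

Both agents start from $p_\theta$ with $\theta=0$, which has reward $1-o(1)$. Let $T=\lfloor\delta^{-4-\eta}\rfloor$.

**Step 2: gear 0 moves forward.** For $\theta\in(0,\pi)$, the difference $D_0(\theta)-D_0(\theta+\pi)$ equals
$$\frac{1-R^{-2}}{2g^2}\int_0^{\pi/2}\big(\varrho(a)-\varrho(a+\pi)\big)\big(\operatorname{sgn}\sin(\theta+a)+\operatorname{sgn}\sin(\theta-a)\big)\,da.$$
The first factor in the integrand is positive. The second is nonnegative because $\sin(\theta+a)+\sin(\theta-a)>0$, and it is positive for small $a$. The integral does not depend on $R$. Therefore
$$\bar c:=-\frac1{2\pi}\int_0^{2\pi}\frac{\sin\theta}{D_0(\theta)}\,d\theta=\frac1{2\pi}\int_0^\pi\sin\theta\,\frac{D_0(\theta)-D_0(\theta+\pi)}{D_0(\theta)D_0(\theta+\pi)}\,d\theta\ge c_1$$
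for an absolute constant $c_1>0$.

Define
$$\Psi(\theta)=2\int_0^\theta\Big(\frac{\sin a}{D_0(a)}+\bar c\Big)da,\qquad V(\theta)=\int_0^\theta e^{\Lambda\Psi(a)}\,da.$$
The function $\Psi$ is periodic, and $|\Psi|\le C_1$ for an absolute constant $C_1$.

Let $\Delta$ be the increment of $\theta_0$ in one iteration. By Lemma 3 and $\kappa_1=U/R$,
$$|\Delta|=O(s),\qquad\mathbb E\Delta\ge\ell U\big(-\sin\theta_0-1/R-o(1)\big),\qquad\mathbb E\Delta^2=\ell\sigma^2(D_0+o(1)).$$
Since $\Lambda s=o(1)$, Taylor's theorem gives, for $R\ge4/(c_0c_1)$,
$$\begin{aligned}\mathbb E[V(\theta_0+\Delta)-V(\theta_0)]&=e^{\Lambda\Psi}\big(\mathbb E\Delta+\tfrac12\Lambda\Psi'\,\mathbb E\Delta^2+O(\Lambda^2s\sigma^2)\big)\\&\ge e^{\Lambda\Psi}\,\ell U\big(\bar cD_0-1/R-o(1)\big)\ \ge\ \tfrac12c_0c_1Ue^{-C_1\Lambda}.\end{aligned}$$
This holds whether or not the train is engaged.

Let $\tau$ be the first $k$ with $\theta_0(p_k)\ge\pi\Theta$. Up to time $\tau$, $V\le(\pi\Theta+1)e^{C_1\Lambda}$. Optional stopping at $\min(\tau,k)$, followed by $k\to\infty$, gives
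$$\mathbb E\tau=O(\Theta e^{2C_1\Lambda}/U)=O(\delta^{-4-3\eta/4}),$$
provided $2C_1/\sqrt R\le\eta/4$. By Markov's inequality, $\Pr(\tau>T)=o(1)$.

**Step 3: the train stays engaged.** Suppose $p_k$ is engaged and $\psi_j\ge1$, where $1\le j<N$. By Lemmas 2 and 3 and $|b_0|\le2R\kappa_1$, the increment of $\psi_j$ is at most
$$\ell(2R\kappa_1-R^2\kappa_j/2)+o(\kappa_j)+Y\le-RU/4+Y,\qquad Y=R^{1-j}\xi_0-R\xi_j.$$
Here $|Y|=O(s)$, $\mathbb EY=o(U)$, and $\mathbb EY^2\le2\mathbb E\xi_0^2+2R^2\mathbb E\xi_j^2\le9C_0\sigma^2$.

Put $\lambda=R\Lambda/(50C_0)$. Then $|\lambda Y|\le1$, and
$$\mathbb Ee^{\lambda Y}\le1+\lambda\mathbb EY+\lambda^2\mathbb EY^2\le e^{\lambda RU/4}.$$
So $e^{\lambda\psi_j}$ is a supermartingale while the train is engaged and $\psi_j\ge1$.

Each excursion of $\psi_j$ above $1$ starts below $3/2$. Stop it when $\psi_j<1$ or the train disengages. The probability that it ends with $\psi_j>2$ is at most
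$$e^{-\lambda/2}=\delta^{\sqrt R/(100C_0)}\le\delta^6$$
for large $R$. The same bound holds for $-\psi_j$.

For $j=N$, the noise and the motion of $R^{1-N}\theta_0$ change $\psi_N$ by $o(LW/B)$. By Lemmas 1 and 2, $|\psi_N|$ decreases whenever it is at least $1$ and the train is engaged. So it cannot be the first lag to exceed $2$.

A union bound over indices, signs and starting times shows that the train disengages by time $T$ with probability at most $2NT\delta^6=o(1)$.

**Step 4: conclusion.** With probability $1-o(1)$, we have $\tau\le T$ and $p_\tau$ is engaged. Lemma 2 then gives $\theta_N(p_\tau)=\pi+o(1)$. By Appendix B.3, the reward and objective of $\pi_\tau$ are $o(1)$. Since $N\asymp\log(1/\delta)$, the values of $m$ and $\alpha$ are as stated. ∎

## D Proofs of the Deterministic Lower Bounds

Both proofs use the following observation. Suppose that the lags start at $o(1)$, that each response moves $\theta_0$ by at most $2R\kappa_1$, and that the other phases follow Lemma 1(b). Then the train stays engaged forever. Indeed, lags change by $o(1)$ per response. By Lemma 2, a lag of size at least $1$ moves toward zero, because $R^2\kappa_j/2\ge10R\kappa_1$ and $R^{2-N}\kappa_1=o(LW/B)$.

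### D.1 Proof of Collapse at a Nearly Optimal Rate

Take
$$U=0,\qquad N=\Big\lceil\frac{(1+\eta/4)\log(1/\delta)}{\log(R/4)}\Big\rceil,\qquad\kappa_j=\min\{1/N,\ \delta(R/4)^{j-1}\}.$$
Then (1) holds, and $\Theta\le\delta^{-1-\eta/2}$ for large $R$. Both agents start from $p_\theta$ with $\theta=0$.

At $\pi_k=(x_k,y_k)$, put
$$d_k(u)=2R\delta\,\mathbf 1_{j=0}\sin(a-\theta_0(x_k)),\qquad E_k(u,u')=\alpha\big(d_k(u)+d_k(u')\big).$$
The entries of $E_k$ have size at most $4R\alpha\delta\le\delta$. Each response is the exact response reweighted by $e^{d_k}$. The exact response is a product, so this changes no phase except $\theta_0$. By (6), it changes $\theta_0$ by
$$2R\delta\cdot\frac{g/2}{g}+o(\delta)=(R+o(1))\delta.$$
Since $|b_0|\le\delta$, each response advances $\theta_0$ by between $\delta$ and $2R\delta$.

The train therefore stays engaged, and the reward and objective are always $\frac12(1+\cos(\theta_0/\Theta))+o(1)$. They reach $o(1)$ within $\lceil\pi\Theta/\delta\rceil\le\delta^{-2-\eta}$ iterations. They oscillate forever because $\theta_0\to\infty$.

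For private critics, take
$$M(u,u')=\frac{2R\delta\alpha}{\mu g}\,\mathbf 1_{j=j'=0}\sin(a-a').$$
Its entries are $O(\delta/N)$. Since $M^\top=-M$, either agent responds to $p$ with $\mathrm{softmax}(Ap+Mp/\alpha)$. Moreover,
$$Mp/\alpha=(1+o(1))\,2R\delta\,\mathbf 1_{j=0}\sin(a-\theta_0(p)).$$
The same argument applies. ∎

### D.2 Proof of Slow Convergence with an Exact Critic

Take $R=20$, $U=0$ and all $\kappa_j=1/N$. Both agents start from $p_\theta$ with $\theta_N=\pi/2$ and $\theta_j=R^{-j}\Theta\pi/2$ for $j<N$. The lags start at $o(1)$, so the train stays engaged.

Let $k^*$ be the first $k$ with $|\theta_0(x_k)-\theta_0(x_0)|\ge\Theta/2$. By Lemma 2, both agents have $\mathbb E\sin t\ge3/4$ for $k<k^*$.

**Step 1: $k^*$ is large.** An iteration moves $\theta_0(x_k)$ by $O(\|x_{k+1}-x_k\|_1/\mu)$. By (2) and $0\le J\le2$, we have $\sum_k\|x_{k+1}-x_k\|_1^2\le8/\alpha$. Cauchy–Schwarz gives
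$$k^*=\Omega(\alpha\mu^2\Theta^2)=\Omega(\Theta^2N^{-16}).$$

**Step 2: the gap stays large until $k^*$.** Let $\tilde A$ be $A$ without the truncation and the $\log\nu$ terms, viewed as a smooth function of the angles. Let $K$ be the matrix obtained by applying
$$\partial_t+\sum_{j<N}\Theta R^{-j}\,\mathbf 1_{\text{gear }j}\,\partial_a$$
to its first argument. The entries of $K$ are $O(\Theta/\mu)$.

Applied to both arguments, this rotation preserves $t-t'$ and every angle difference in $G$. Hence
$$K(u,u')+K(u',u)=-W(\sin t+\sin t').$$
By (5), $S(p)^\top Kp$ is negligible for every regular $p$. So for $(x,y)=\pi_k$ with $k<k^*$,
$$\tfrac32W\le|x^\top Ky+y^\top Kx|\le O(\Theta/\mu)\big(\|x-S(y)\|_1+\|y-S(x)\|_1\big)+o(1).$$
Pinsker's inequality now gives, for some constant $c>0$,
$$\mathrm{gap}(\pi_k)=\alpha\max\{\mathrm{KL}(x\|S(y)),\,\mathrm{KL}(y\|S(x))\}\ge c\,N^{-4}\Theta^{-2}.$$

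Choose the largest $N$ for which the right side exceeds $\varepsilon$. Consecutive values of it have bounded ratio, so $N\asymp\log(1/\varepsilon)$ and $\Theta^2\asymp N^{-4}/\varepsilon$. Step 1 gives $k^*=\Omega(N^{-20}/\varepsilon)$. ∎

## E Proof of Bounded Drawdown

Let $n=2m$. On the cube $[-1,2]^n$, define
$$\Phi(u,v)=J\big(\mathrm{softmax}(u/\alpha),\,\mathrm{softmax}(v/\alpha)\big).$$

**Step 1: a decreasing iteration ends at a point of small gradient.** If $J$ decreases, then (2) gives $\Delta\le4\delta/\alpha$. The new policies $x',y'$ arise from vectors $u,v\in[-1,2]^m$ of expected critic values, and
$$\|u-ry'\|_\infty,\ \|v-r^\top x'\|_\infty\le\delta+\Delta\le5\delta/\alpha.$$
With $h=ry'-u$, we have $\partial\Phi/\partial u_a=x'_a(h_a-x'\cdot h)/\alpha$. The derivative in $v$ is analogous. Hence $\|\nabla\Phi(u,v)\|_\infty\le10\delta/\alpha^2$.

**Step 2: polynomial approximation.** Let every coordinate have real part in $[-2,3]$ and imaginary part at most $\alpha/2$ in size. Then
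$$\mathrm{Re}\sum_ae^{u_a/\alpha}\ge\cos(1/2)\sum_a|e^{u_a/\alpha}|.$$
Since $\alpha\mathcal H(x)=\alpha\log\sum_ae^{u_a/\alpha}-x\cdot u$, the function $\Phi$ extends holomorphically to this region, with $|\Phi|=O(\log m)$.

A function bounded by $K$ on the Bernstein ellipse with parameter $\rho$ has $k$-th Chebyshev coefficient at most $2K\rho^{-k}$ in size [8, Chapter 7]. Applying this in each variable bounds the coefficients of $\Phi$ of total degree $k$ by $O(2^n\log m)(1+c\alpha)^{-k}$, for an absolute $c>0$. The $k$-th Chebyshev polynomial has derivative at most $k^2$ on $[-1,1]$. Truncating at total degree
$$D=O\big(\alpha^{-1}(m\log(2/\alpha)+\log(1/\delta))\big)$$
therefore gives a polynomial $P$ whose values and partial derivatives are within $\delta$ of those of $\Phi$ on the cube.

Every point from Step 1 lies in the compact set
$$\mathcal K=\{z\in[-1,2]^n:\|\nabla P(z)\|_\infty\le\epsilon\},\qquad\epsilon=11\delta/\alpha^2.$$

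**Step 3: $P(\mathcal K)$ consists of few short intervals.** We use effective quantifier elimination [2, Theorem 14.16]. Consider a formula with two blocks of $n$ quantified variables, two free variables, and $O(n)$ polynomials of degree at most $D\ge2$. It is equivalent to a quantifier-free formula whose polynomials have number and degree $(nD)^{O(n^2)}$.

For $w\in P(\mathcal K)$, let $z(w)$ be the lexicographically least point of $\mathcal K\cap P^{-1}(w)$. The graph of each coordinate $z_i(w)$ is defined by such a formula, of the form $\exists z\,\forall z'$.

Take a cylindrical decomposition of the plane adapted to the resulting polynomials. Cut also where a branch is singular or has an isolated horizontal or vertical tangent. By Bézout's theorem, the number of cuts is polynomial in the number and degree of the polynomials. Thus $P(\mathcal K)$ splits into $(nD)^{O(n^2)}$ points and intervals, and on each interval every $z_i$ is $C^1$ and monotone.

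Differentiating $P(z(w))=w$ gives $1\le\epsilon\sum_i|z_i'(w)|$. Each $z_i$ varies by at most $3$ on such an interval, so the interval has length at most $3n\epsilon$.

**Step 4: conclusion.** Suppose $k<k'$ and $J(\pi_{k'})<J(\pi_k)$. Every level between these values is crossed by a decreasing iteration. By (2) and Steps 1 and 2, that level lies within $\delta^2/\alpha+\delta$ of $P(\mathcal K)$. Hence
$$J(\pi_k)-J(\pi_{k'})\le(nD)^{O(n^2)}\big(3n\epsilon+2\delta+2\delta^2/\alpha\big)\le\delta\,\big(m\log(1/\delta)/\alpha\big)^{Cm^2}.\qquad∎$$
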